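\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trans}{^{\prime}}
\newcommand{\dK}{d_{\rm K}}
\newcommand{\dep}{^{\rm dep}}

\title{A Short Proof of the Bias Expansion for\\ Panel Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CW} prove that the unsmoothed fixed-effects quantile regression
estimator is approximately normal around a centre displaced by a bias of
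order $T^{-1}$, for $n$ as large as $o(T^3)$. We give a short, elementary
proof of this theorem under its original assumptions. A monotonicity
inequality reduces the problem to the first two moments of one rank
statistic per individual. One Taylor expansion at zero gives the first
moment in all four smoothness regimes, and a counting identity bounds the
second, for which no rate is needed. With a different calculation of the
first moment, the same argument proves their theorem for serially dependent
panels. That calculation exchanges two adjacent order statistics, and it
shows that their condition on the distribution of residual counts can be
deleted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fixed-effects quantile regression (FEQR; \citealp{Koenker04}) brings the
method of \citet{KB78} to panel data by giving each of $n$ individuals an
intercept, fitted from that individual's $T$ observations. Noise in the
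fitted intercepts biases the common slope \citep{NS48}. In smooth models the
bias, of order $T^{-1}$, is found by expanding the estimating equations
\citep{HN04}, a route that the kink of the check function closes. The theory
of FEQR was therefore long confined to $n/T\to0$ \citep{KGM12,GGV20} or to a
smoothed criterion \citep{GK16}.

Two recent papers lift this restriction for data that are independent over
time. \citet[Theorem~3.1]{CW} obtain a linear expansion of the slope with an
explicit bias. Their growth conditions run from bounded $n/T$ to $n=o(T^3)$,
according to whether the conditional error density has one, two or three
derivatives, and the errors need no moments. \citet[Theorem~1]{AHW}
independently reach $n=o(T^3)$, assuming six derivatives of the conditional
distribution function and more than two moments. Both proofs build a local
quadratic approximation to the profiled criterion and then appeal to
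\citet{HP93}. \citet{CGWW} add time effects, for $n$ proportional to $T$, by
duality and a scaling argument. \citet[Theorem~5.3]{CW} also cover serially
dependent panels, with a considerably longer proof.

In this paper, we give simpler proofs of both theorems of \citet{CW}. First,
we derive their Theorem~3.1, with unchanged hypotheses and conclusions, from
four short lemmas. The criterion is never approximated, no quantile function
is differentiated, no exponential inequality is used and the smoothness
regimes are handled together. Second, three of the four lemmas carry over to
serially dependent panels, so that the main task there is to recompute one
mean. We do so by showing that two residuals of adjacent ranks are nearly
exchangeable. This replaces Assumption~8(d) of \citet{CW}, a smoothness
condition on the conditional probabilities of residual counts, and so proves
their Theorem~5.3 with one hypothesis fewer. Table~\ref{tab:compare} sets
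the arguments side by side.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs}\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.17\textwidth}
>{\raggedright\arraybackslash}p{0.46\textwidth}
>{\raggedright\arraybackslash}p{0.29\textwidth}@{}}
\toprule
Step & \citet{CW} & This paper\\
\midrule
Mean score & Derivatives of a density ratio along the quantile function at
each slope; their continuity in the slope; tail bounds; one argument per
regime & One expansion at zero (Lemmas~\ref{lem:pop} and~\ref{lem:mean})\\
\addlinespace
Fluctuations & Remainder of order $T^{-3/4}$; transfer to the displaced
centre; variance of criterion increments & A counting identity
(Lemma~\ref{lem:var})\\
\addlinespace
Estimator & Quadratic approximation; convexity lemma; nearness of minimisers
& An inequality on a finite net (Lemma~\ref{lem:root})\\
\addlinespace
Dependence & Exponential inequality; Bahadur representation with a rate;
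expansion of mean spacings; Assumption~8(d); a second remainder lemma &
Fourth moments and an exchange of ranks (Lemmas~\ref{lem:couple}
and~\ref{lem:swap})\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. From \citet{CW} we take the rank weights
\citep[see also][]{GJ92} and the inequality they satisfy, the centring at
the biased value and the averaging of remainders over individuals. For
dependent data we also take their separation of nearby from distant periods
and their couplings, which build on \citet{Wu05}. The beta law of the
leave-one-out cut-off is used by both \citet{CW} and \citet{AHW}. Locating a
root through the pointwise linearity of a monotone score is a classical idea
\citep{Jureckova71,Ritov87}. Our second-moment bound adapts the rate-free
approach of \citet{Ghosh71} to the Bahadur representation, and the
fourth-moment calculation under dependence follows \citet{DL99}. We prove
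each of these in the form needed, and otherwise use only textbook
probability.

Section~\ref{sec:model} fixes the setting. Sections~\ref{sec:theory}
and~\ref{sec:dep} state the two theorems and outline the arguments, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:iid} contains the
whole proof of the main theorem, and Appendix~\ref{app:dep} adds what serial
dependence requires.

\subsection*{Notation}

We write $\norm\cdot$ for the Euclidean norm, $\ind(\cdot)$ for an indicator
and $\mathcal L(X)$ for the law of $X$. The Kolmogorov distance $\dK$ is the
supremum distance between two distribution functions on $\R^p$. The positive
constants $c$ and $C$, and those implicit in $O(\cdot)$, may change between
occurrences but do not depend on $i$, $t$, $n$ or $T$. In all limits
$n,T\to\infty$, and inequalities are asserted for large $n$ and $T$.

\section{Model, Estimator and Assumptions}\label{sec:model}

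\subsection{Model and Estimator}

For a fixed $\tau\in(0,1)$ and regressors $x_{it}\in\R^p$, suppose that
\begin{equation}\label{eq:model}
 y_{it}=\alpha_{i0}+x_{it}\trans\beta_0+u_{it},\qquad
 \Prb(u_{it}\leq0\mid x_{it})=\tau,\qquad i\leq n,\ t\leq T.
\end{equation}
With $\psi(u)=\tau-\ind(u\leq0)$ and $\rho_\tau(u)=u\psi(u)$, the FEQR
estimator is any measurable choice of
\begin{equation}\label{eq:estimator}
 (\widehat\alpha,\widehat\beta)\in\arg\min_{\alpha\in\R^n,\,\beta\in\R^p}
 \sum_{i=1}^n\sum_{t=1}^T\rho_\tau(y_{it}-\alpha_i-x_{it}\trans\beta).
\end{equation}

\subsection{Assumptions}

The following are Assumptions~1--5 of \citet{CW}.

\begin{assumption}[Sampling]\label{ass:sampling}
Individuals are independent, possibly with different laws, and the pairs
$(x_{it},u_{it})$ of each individual are i.i.d.\ over $t$.
\end{assumption}

\begin{assumption}[Regressors and error densities]\label{ass:density}
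Almost surely $\norm{x_{it}}\leq M$. The distribution function
$F_i(\cdot\mid x)$ of $u_{i1}$ given $x_{i1}=x$ has a density, and
$f_i(u\mid x)\leq C$ for all $i$, $u$ and $x$.
\end{assumption}

\begin{assumption}[Density regularity]\label{ass:smooth}
On an interval $(-\epsilon_0,\epsilon_0)$, one of the following holds
uniformly in $i$ and $x$.
\begin{itemize}[leftmargin=3.2em,itemsep=0pt]
\item[(W)] The derivative $f_i'(\cdot\mid x)$ exists and is bounded, and
\[
 \omega_f(s):=\sup_{i,x,\,|u-v|\leq s}|f_i'(u\mid x)-f_i'(v\mid x)|\to0
 \quad\text{as }s\downarrow0.
\]
In addition, $a_i:=\E f_i(0\mid x_{i1})\geq c$.
\item[(H$_\eta$)] (W) holds with $\omega_f(s)\leq Cs^\eta$, where
$\eta\in(0,1]$.
\item[(I)] (W) holds, and $f_i''(\cdot\mid x)$ is continuous and bounded.
\item[(II)] (I) holds, and $f_i'''(\cdot\mid x)$ is continuous and bounded.
\end{itemize}
\end{assumption}

Let $z_{it}=x_{it}-\E[f_i(0\mid x_{i1})x_{i1}]/a_i$, so that
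\begin{equation}\label{eq:orth}
 \E[f_i(0\mid x_{i1})z_{i1}]=0,\qquad\norm{z_{it}}\leq2M.
\end{equation}
Put $\Gamma_i=\E[f_i(0\mid x_{i1})z_{i1}z_{i1}\trans]$,
$\Gamma_n=n^{-1}\sum_i\Gamma_i$ and $V_n=n^{-1}\sum_i\E[z_{i1}z_{i1}\trans]$.

\begin{assumption}[Non-degeneracy]\label{ass:nondeg}
For large $n$, the eigenvalues of $\Gamma_n$ and $V_n$ lie in $[c,C]$.
\end{assumption}

\begin{assumption}[Panel growth]\label{ass:growth}
The growth of $n$ satisfies $n=O(T)$ under (W), $n=o(T^{1+\eta})$ under
(H$_\eta$), $n=o(T^2)$ under (I) and $n=o(T^3)$ under (II).
\end{assumption}

Set $\epsilon_T=T^{-2}$ under (II) and
$\epsilon_T=T^{-1}\omega_f(T^{-1/2})+T^{-2}$ otherwise. Since (I) implies
(H$_1$), all four regimes give
\begin{equation}\label{eq:growth}
 T^{-2}\leq\epsilon_T=o(T^{-1}),\qquad\sqrt{nT}\,\epsilon_T\to0.
\end{equation}

\subsection{Bias and Covariance}

With $v_\tau=\tau(1-\tau)$, the bias and covariance are given by
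\[
 c_i=\E[f_i'(0\mid x_{i1})z_{i1}],\qquad
 B_n=-\Gamma_n^{-1}\frac1n\sum_{i=1}^n\frac{v_\tau c_i}{2a_i^2},\qquad
 \Omega_n=v_\tau\Gamma_n^{-1}V_n\Gamma_n^{-1}.
\]
These sequences are bounded and are not assumed to converge.

\section{Asymptotic Theory}\label{sec:theory}

\begin{theorem}[{\citealp[Theorem~3.1]{CW}}]\label{thm:main}
Let Assumptions~\ref{ass:sampling}--\ref{ass:growth} hold, in any of the
four regimes. For every measurable minimiser in \eqref{eq:estimator},
\begin{equation}\label{eq:expansion}
 \widehat\beta-\beta_0
 =\Gamma_n^{-1}\frac1{nT}\sum_{i=1}^n\sum_{t=1}^Tz_{it}\psi(u_{it})
 +\frac{B_n}T+o_p\{(nT)^{-1/2}\}
\end{equation}
and
\begin{equation}\label{eq:gauss}
 \dK\bigl\{\mathcal L\bigl(\sqrt{nT}(\widehat\beta-\beta_0-B_n/T)\bigr),
 N(0,\Omega_n)\bigr\}\to0.
\end{equation}
\end{theorem}

Because $\dK$ is invariant under translation, \eqref{eq:gauss} also says
that $N(\sqrt{n/T}\,B_n,\Omega_n)$ approximates the law of
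$\sqrt{nT}(\widehat\beta-\beta_0)$, even when the mean diverges. The case
$n=T$ requires only (W).

\begin{remark}[Outline of the argument]
At the slope $\beta_0+d$, the profiled score of individual $i$ is
$\sum_tz_{it}\psi(u_{it})-D_i(d)$ for a rank statistic $D_i(d)$. The score
is monotone in $d$, so it suffices to evaluate $\sum_iD_i(d)$ at one
deterministic $d$ at a time. The summands are independent. We therefore need
their means accurately, but for their variances $o(T)$ is enough, however
large $n$ may be.

For the mean, an observation counts in the score according to whether its
residual falls below a cut-off set by the other periods. By \eqref{eq:orth},
moving this cut-off has no first-order effect. We write the effect as a
cubic polynomial in the probability level of the cut-off, with a quartic
error bound that holds on the whole line and in every regime. Four moments
of a beta variable then give the bias. For the variance, replacing the
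sample quantile by a deterministic threshold $q$ alters the weights by a
total of exactly $|N(q)-T\tau|$, where $N(q)$ counts the residuals up to
$q$. With high probability, one of finitely many thresholds makes this a
small multiple of $\sqrt T$. \hfill$\lozenge$
\end{remark}

\section{Serially Dependent Panels}\label{sec:dep}

\subsection{Framework}

We now replace Assumption~\ref{ass:sampling} by Assumption~7 and parts
(a)--(c) of Assumption~8 in \citet{CW}.

\begin{assumption}[Causal panels]\label{ass:causal}
For measurable maps $H_i$,
$W_{it}:=(x_{it}\trans,u_{it})\trans=H_i(\ldots,\eta_{i,t-1},\eta_{it})$.
The innovations $\eta_{it}$ are i.i.d.\ over $t\in\mathbb Z$ and independent
over $i$.
\end{assumption}

Let $W_{ik}^*$ and $W_{ik}^{\langle0\rangle}$ be the values of $W_{ik}$ when
independent copies are substituted for, respectively, all $\eta_{is}$ with
$s\leq0$ and $\eta_{i0}$ alone.

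\begin{assumption}[Short-range dependence]\label{ass:dep}
With constants common to all individuals:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item for some $\varsigma\in(0,1]$, either (G)
$\E\norm{W_{ik}-W_{ik}^*}^\varsigma\leq C\varrho^k$ for all $k\geq1$, where
$\varrho\in(0,1)$, or (P)
$\E\norm{W_{ik}-W_{ik}^{\langle0\rangle}}^\varsigma\leq Ck^{-\nu-1}$ for all
$k\geq1$, where $\nu>9(1+\varsigma)$;
\item for each finite $J\subset\mathbb Z\setminus\{0\}$, given $x_{i0}$ and
$(W_{is})_{s\in J}$, the error $u_{i0}$ has a density $f_{i,J}$ on
$(-\epsilon_0,\epsilon_0)$, and $|f_{i,J}|+|\partial_uf_{i,J}|\leq C$;
\item for large $n$, the eigenvalues of the matrix $\Lambda_n$ below are at
least $c$.
\end{enumerate}
\end{assumption}

\subsection{Bias and Gaussian Approximation}

For $h\neq0$, let
$\zeta_{ih}=a_i^{-1}\E[z_{i0}\psi(u_{ih})f_{i,\{h\}}(0\mid x_{i0},W_{ih})]$,
and define
\begin{gather*}
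 \zeta_i=\sum_{h\neq0}\zeta_{ih},\qquad
 \Omega_{\psi,i}=\sum_{h\in\mathbb Z}\E[\psi(u_{i0})\psi(u_{ih})],\qquad
 \Lambda_n=\frac1n\sum_{i=1}^n\sum_{h\in\mathbb Z}
 \E[z_{i0}z_{ih}\trans\psi(u_{i0})\psi(u_{ih})],\\
 B_n\dep=-\Gamma_n^{-1}\frac1n\sum_{i=1}^n
 \Bigl(\frac{\Omega_{\psi,i}c_i}{2a_i^2}+\zeta_i\Bigr),\qquad
 \Omega_n\dep=\Gamma_n^{-1}\Lambda_n\Gamma_n^{-1}.
\end{gather*}
The series converge absolutely, uniformly in $i$, by Lemma~\ref{lem:couple}.
Let $\widehat\beta^{(1)}$ and $\widehat\beta^{(2)}$ be fitted on the first
$T_1$ and the last $T_2=T-T_1$ periods, where $T_1/T$ has a limit in
$(0,1)$. The split-panel jackknife \citep{DJ15} is
$\widehat\beta_{\rm SPJ}=2\widehat\beta
-(T_1\widehat\beta^{(1)}+T_2\widehat\beta^{(2)})/T$.

\begin{theorem}[Serially dependent panels]\label{thm:dep}
Let Assumptions~\ref{ass:density}, \ref{ass:smooth}(W), \ref{ass:nondeg},
\ref{ass:causal} and~\ref{ass:dep} hold, and let $n=O(T)$. Then
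\eqref{eq:expansion} and \eqref{eq:gauss} hold with $B_n\dep$ and
$\Omega_n\dep$ in place of $B_n$ and $\Omega_n$, and
$\dK\{\mathcal L(\sqrt{nT}(\widehat\beta_{\rm SPJ}-\beta_0)),
N(0,\Omega_n\dep)\}\to0$.
\end{theorem}

\begin{remark}[Why no condition on counts is needed]
The term $\zeta_i$ comes from the few observations whose ranks are next to
$T\tau$. \citet{CW} evaluate it from expected spacings, which their
Assumption~8(d) controls. We observe instead that, by (b), two residuals
confined to a short interval are almost equally likely to come in either
order. The mean of a local characteristic of the observation of rank $r$
therefore changes very slowly with $r$, and it can be replaced by its
average over $T^{2/3}$ ranks. Ranks fluctuate only by $T^{1/2}$, so this
block of ranks is essentially a deterministic interval of error values, over
which the average is computed directly. \hfill$\lozenge$
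\end{remark}

\section{Conclusion}\label{sec:conclusion}

The bias expansion for FEQR rests on the monotonicity of the profiled score,
an accurate value for its mean and a qualitative bound on its fluctuations.
Smoothness beyond (W) enters through one Taylor remainder, and serial
dependence alters the argument mainly through the mean. We have not
revisited the results of \citet{CW} on covariance estimation or on the
individual effects. Nor does our argument reproduce the rates in their
intermediate lemmas, which the theorems do not require.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:theory}}\label{app:iid}

\subsection{Rank Weights and the Key Lemmas}\label{app:lemmas}

\paragraph{Monotonicity.}
For $d\in\R^p$, let $R_{it}(d)=u_{it}-z_{it}\trans d$. Up to a shift that
the intercept absorbs, these are the residuals at the slope $\beta_0+d$. Let
$r_{it}$ be the rank of $R_{it}(d)$ within individual $i$, with ties broken
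by $t$, and put
\[
 w_{it}(d)=\min\{1,(T\tau+1-r_{it})_+\},\qquad
 D_i(d)=\sum_{t=1}^Tz_{it}\{w_{it}(d)-\ind(u_{it}\leq0)\}.
\]
The weights lie in $[0,1]$ and sum to $T\tau$ over $t$. Write
$\widehat d=\widehat\beta-\beta_0$. Since $\rho_\tau(v)\geq v(\tau-w)$ for
$w\in[0,1]$, the minimum in \eqref{eq:estimator} is at least
$\sum_{i,t}R_{it}(\widehat d)\{\tau-w_{it}(d)\}$, the intercepts cancelling.
It is at most $\sum_{i,t}R_{it}(d)\{\tau-w_{it}(d)\}$, which is the value of
the criterion at $\beta_0+d$ when each intercept sits at the residual of
rank $\lceil T\tau\rceil$. Subtraction gives
\begin{equation}\label{eq:mono}
 (d-\widehat d)\trans\sum_{i=1}^n
 \Bigl\{D_i(d)-\sum_{t=1}^Tz_{it}\psi(u_{it})\Bigr\}\geq0
 \qquad\text{for all }d\in\R^p.
\end{equation}

\paragraph{One individual.}
From now on, $d$ is a deterministic sequence with $T\norm d^2\to0$. We
consider one individual and omit $i$ and $d$ from random quantities. The
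label $i$ may vary with $(n,T)$, so all limits are uniform in $i$. For
$q\in\R$, define
\begin{align*}
 N(q)&=\sum_t\ind(R_t\leq q),&\pi(q)&=\Prb(R_1\leq q)-\tau,\\
 X(q)&=\sum_tz_t\{\ind(R_t\leq q)-\ind(u_t\leq0)\},&\Psi(q)&=\E X(q)/T,
\end{align*}
and let $U=T^{-1/2}\sum_t\psi(u_t)$. Call $\xi_t$ \emph{basic} if it is a
coordinate of $(1,z_t\trans)\psi(u_t)$ or of
$(1,z_t\trans)\{\ind(R_t\leq q)-\ind(u_t\leq0)\}$. Under
Assumption~\ref{ass:sampling}, a basic sequence is bounded and i.i.d., so
that, uniformly in $q$,
\begin{equation}\label{eq:moments}
 \Var\Bigl(\sum_t\xi_t\Bigr)\leq CT(\E\xi_1^2)^{1/2},\qquad
 \E\Bigl|\sum_t(\xi_t-\E\xi_t)\Bigr|^4\leq CT^2.
\end{equation}
The second bound also holds for $N(q)$, because $N(q)-T\tau$ is the
difference of two basic sums.

Lemmas~\ref{lem:pop}--\ref{lem:var} maintain Assumptions~\ref{ass:density}
and~\ref{ass:smooth} and stationarity over time.

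\begin{lemma}[Population expansion]\label{lem:pop}
Uniformly in $q\in\R$, and with $\pi=\pi(q)$,
\begin{equation}\label{eq:first}
 \pi=a_iq+O(q^2+\norm d^2),\qquad\Psi(q)=\Gamma_id+O(\pi^2+\norm d^2).
\end{equation}
Moreover, for bounded matrices $L_i$ and vectors $\kappa_i$ that do not
depend on $q$,
\begin{equation}\label{eq:cubic}
 \Psi(q)=\Gamma_id+\frac{c_i}{2a_i^2}\pi^2+\pi L_id+\kappa_i\pi^3
 +O\{\norm d^2+\epsilon_T(1+T^2\pi^4)\}.
\end{equation}
\end{lemma}

\begin{lemma}[Mean]\label{lem:mean}
Under Assumption~\ref{ass:sampling},
$\E D_i(d)=T\Gamma_id+v_\tau c_i/(2a_i^2)+O(T\norm d^2+T\epsilon_T)$.
\end{lemma}

\begin{lemma}[Second moment]\label{lem:var}
If \eqref{eq:moments} holds, then $\E\norm{D_i(d)}^2=o(T)$.
\end{lemma}

\begin{lemma}[Root of a monotone score]\label{lem:root}
Consider a sequence of random maps $g:\R^p\to\R^p$ and random vectors
$\widehat\theta$ such that $(\theta-\widehat\theta)\trans g(\theta)\geq0$
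for all $\theta$. Suppose that $g(\theta)=A(\theta-\theta^*)+o_p(1)$ for
each fixed $\theta$, where $\theta^*=O_p(1)$ and the matrices $A$ are
symmetric with eigenvalues in $[c,C]$. Then
$\widehat\theta=\theta^*+o_p(1)$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:pop}}

By \eqref{eq:model}, $\pi(q)$ and $\Psi(q)$ are the means of
$F_i(q+z_1\trans d\mid x_1)-\tau$ and of $z_1$ times this variable. We have
$F_i(s\mid x)-\tau=f_i(0\mid x)s+O(s^2)$ on $\R$, so \eqref{eq:orth} gives
\eqref{eq:first} with $q^2$ in both remainders.

It follows that, for a small constant $q_0\in(0,\epsilon_0/2)$,
$|q|\leq C(|\pi|+\norm d^2)$ when $|q|\leq q_0$. By monotonicity,
$|\pi|\geq c$ when $|q|>q_0$. In the latter case both claims about $\Psi$
are trivial, since the explicit terms are bounded and $\epsilon_TT^2\geq1$.
In the former, $q^2\leq C(\pi^2+\norm d^2)$ and $T^2q^4\leq C(1+T^2\pi^4)$.
This proves \eqref{eq:first}, and it remains to prove \eqref{eq:cubic} for
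$|q|\leq q_0$, with $q^4$ in the remainder.

Let $e_i(x)=f_i''(0\mid x)/6$ under (II) and $e_i(x)=0$ otherwise. For
$|s|<\epsilon_0$,
\begin{equation}\label{eq:taylor}
 F_i(s\mid x)-\tau=f_i(0\mid x)s+\tfrac12f_i'(0\mid x)s^2+e_i(x)s^3
 +O\{\epsilon_T(1+T^2s^4)\}.
\end{equation}
Indeed, the Taylor remainder is $O(s^4)$ under (II). Otherwise it is at most
$s^2\omega_f(|s|)\leq s^2(1+\sqrt T|s|)\omega_f(T^{-1/2})$, because
$\omega_f$ is non-decreasing and subadditive.

Write $\equiv$ for equality up to $O\{\norm d^2+\epsilon_T(1+T^2q^4)\}$.
This error absorbs $q^4$, and hence also $q^2\norm d$. Taking
$s=q+z_1\trans d$ in \eqref{eq:taylor} and abbreviating
$\dot f=f_i'(0\mid x_1)$ and $e=e_i(x_1)$, we obtain
\begin{align*}
 \Psi(q)&\equiv\Gamma_id+\tfrac12c_iq^2+q\,\E[\dot fz_1z_1\trans]d
 +q^3\E[ez_1],\\
 \pi&\equiv a_iq+\tfrac12q^2\E\dot f+q\,c_i\trans d+q^3\E e.
\end{align*}
All terms are bounded, so the second line gives $\pi d\equiv a_iqd$,
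$\pi^3\equiv a_i^3q^3$ and $\pi^2\equiv a_i^2q^2+a_iq^3\E\dot f$. Solve
these for $qd$, $q^3$ and $q^2$, and substitute in the first line. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

The weight $w_t$ is a deterministic convex combination of $\ind(r_t\leq k)$
for $k=\lfloor T\tau\rfloor$ and $k=\lfloor T\tau\rfloor+1$, so we may treat
each of these indicators separately. Let $Q$ be the $k$th smallest of the
$R_s$ with $s\neq t$. Almost surely $\ind(r_t\leq k)=\ind(R_t\leq Q)$, and
independence gives
\[
 \E[z_t\{\ind(r_t\leq k)-\ind(u_t\leq0)\}]=\E\Psi(Q).
\]
The variable $\tau+\pi(Q)$ is the $k$th smallest of $T-1$ independent
uniform variables and so is $\operatorname{Beta}(k,T-k)$. This law has mean
$\mu=k/T=\tau+O(T^{-1})$, variance $\mu(1-\mu)/(T+1)$, and third and fourth
central moments $O(T^{-2})$, by the standard recursion
$(T+j)\mu_{j+1}=j\{(1-2\mu)\mu_j+\mu(1-\mu)\mu_{j-1}\}$ for its central
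moments $\mu_j$. Hence
\[
 \E\pi(Q)=O(T^{-1}),\qquad\E\pi(Q)^2=\frac{v_\tau}T+O(T^{-2}),\qquad
 |\E\pi(Q)^3|+\E\pi(Q)^4=O(T^{-2}).
\]
Take expectations in \eqref{eq:cubic}, use
$\norm d/T\leq\norm d^2+\epsilon_T$ and sum over $t$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

Since $\ind(R_t\leq q)=\ind\{r_t\leq N(q)\}$, the differences
$w_t-\ind(R_t\leq q)$ are all non-negative or all non-positive. Their sum is
$T\tau-N(q)$. Therefore
\begin{equation}\label{eq:count}
 \norm{D}\leq\norm{X(q)}+2M|N(q)-T\tau|\qquad\text{for every }q.
\end{equation}
Take $q=s/\sqrt T$ with $s$ fixed. The indicators $\ind(R_t\leq q)$ and
$\ind(u_t\leq0)$ differ with probability $o(1)$, so the basic sums formed
from their difference have variance $o(T)$ by \eqref{eq:moments}. Their
means are given by \eqref{eq:first}. Thus
\begin{equation}\label{eq:linear}
 T^{-1/2}X(s/\sqrt T)=o_p(1),\qquad
 T^{-1/2}\{N(s/\sqrt T)-T\tau\}=a_is-U+o_p(1).
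\end{equation}
For every finite $S\subset\R$, \eqref{eq:count} now yields
$T^{-1/2}\norm D\leq2M\min_{s\in S}|a_is-U|+o_p(1)$. As $U=O_p(1)$ and
$c\leq a_i\leq C$, taking for $S$ a wide and fine grid shows that
$T^{-1/2}D=o_p(1)$. Finally, \eqref{eq:count} at $q=0$, \eqref{eq:moments}
and \eqref{eq:first} give $\E\norm D^4\leq CT^2$, so the convergence also
holds in mean square. \qed

\subsection{Proof of Lemma~\ref{lem:root}}

Fix $L<\infty$ and $0<\delta<\varepsilon<1$, and take a finite $\delta$-net
of the ball $\{\norm\theta\leq L+1\}$. With probability tending to one,
$\norm{g(\theta)-A(\theta-\theta^*)}\leq\delta$ at every point of the net.
Suppose that this holds, that $\norm{\theta^*}\leq L$ and that
$\widehat\theta=\theta^*+\lambda e$ with $\norm e=1$ and
$\lambda\geq2\varepsilon$. At a net point $\theta$ within $\delta$ of
$\theta^*+\varepsilon e$,
\[
 0\geq\frac{(\widehat\theta-\theta)\trans g(\theta)}{\lambda-\varepsilon}
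 =\{e+O(\delta/\varepsilon)\}\trans\{\varepsilon Ae+O(\delta)\}
 \geq c\varepsilon-C\delta,
\]
which is impossible if $\delta$ was chosen small enough. Hence
$\Prb(\norm{\widehat\theta-\theta^*}\geq2\varepsilon)
\leq\Prb(\norm{\theta^*}>L)+o(1)$, and $L$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1: expansion.} For fixed $\theta$, put
\[
 d=\frac{B_n}T+\frac\theta{\sqrt{nT}},\qquad
 Z=\frac1{\sqrt{nT}}\sum_{i,t}z_{it}\psi(u_{it}),\qquad
 g(\theta)=\frac1{\sqrt{nT}}\sum_iD_i(d)-Z.
\]
Then $T\norm d^2=O(T^{-1}+n^{-1})\to0$, and
$\sqrt{nT}(\norm d^2+\epsilon_T)\to0$ by \eqref{eq:growth}. By
Lemma~\ref{lem:mean}, the mean of $(nT)^{-1/2}\sum_iD_i(d)$ is
$\sqrt{nT}\,\Gamma_n(d-B_n/T)+o(1)=\Gamma_n\theta+o(1)$. By
Lemma~\ref{lem:var} and independence over $i$, its variance is $o(1)$. Hence
$g(\theta)=\Gamma_n\theta-Z+o_p(1)$, where $Z$ is centred with bounded
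variance. In view of \eqref{eq:mono}, Lemma~\ref{lem:root} applies to
$\widehat\theta=\sqrt{nT}(\widehat d-B_n/T)$. It gives
$\widehat\theta=\Gamma_n^{-1}Z+o_p(1)$, which is \eqref{eq:expansion}.

\emph{Step 2: Gaussian approximation.} The vector $\Gamma_n^{-1}Z$ has
covariance $\Omega_n$. It is $n^{-1/2}$ times a sum of $n$ independent
centred vectors, whose fourth moments are bounded by \eqref{eq:moments}.
Every subsequence has a further subsequence on which $\Omega_n$ tends to a
positive definite $\Omega$. There $\mathcal L(\widehat\theta)$ converges
weakly to $N(0,\Omega)$ by Lyapunov's central limit theorem, and so does
$N(0,\Omega_n)$. Weak convergence to a continuous distribution function is
uniform, which proves \eqref{eq:gauss}. \qed

\section{Proofs for Section~\ref{sec:dep}}\label{app:dep}

We work under the conditions of Theorem~\ref{thm:dep} and keep the notation
of Appendix~\ref{app:lemmas}. Apart from the formula for the covariance of
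$Z$, independence over time was used only for \eqref{eq:moments} and
Lemma~\ref{lem:mean}. Lemmas~\ref{lem:couple} and~\ref{lem:depmean} take
their places. To \emph{resample} innovations means to substitute fresh
independent copies for them, which preserves the law of the process.

\subsection{Coupling and Moments}

\begin{lemma}[Consequences of weak dependence]\label{lem:couple}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $k\geq1$, and let $\widetilde W_t$ be $W_t$ after resampling any
fixed set of innovations dated $t-k$ or earlier. Then
$\Prb(\norm{W_t-\widetilde W_t}>k^{-9})\leq Ck^{-9}$.
\item Two basic variables $k\geq1$ periods apart have covariance
$O(k^{-9})$, and \eqref{eq:moments} holds.
\item For $h\neq0$, $\norm{\zeta_{ih}}\leq C|h|^{-9/2}$. Uniformly in
$h\neq0$ and $q\in(0,\epsilon_0)$,
\[
 \E[z_0\ind(u_h\leq0)\ind(0<u_0\leq q)]=-a_iq\,\zeta_{ih}+O(q^2).
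\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Markov's inequality, it is enough to show that
$\E\norm{W_t-\widetilde W_t}^\varsigma\leq Ck^{-9(1+\varsigma)}$. Note that
$\norm\cdot^\varsigma$ is subadditive. Under (G), compare both variables
with a third, in which all innovations up to $t-k$ are resampled. Under (P),
let $\widetilde W_t^J$ incorporate only the substitutions dated after $t-J$.
Making them one at a time gives
$\E\norm{W_t-\widetilde W_t^J}^\varsigma\leq C\sum_{j\geq k}j^{-\nu-1}
\leq Ck^{-\nu}$. The variables $\widetilde W_t^J$ and $\widetilde W_t$ share
their last $J$ innovations, and a measurable function of an i.i.d.\ sequence
is a limit in probability of functions of finitely many terms. Hence
$\widetilde W_t^J\to\widetilde W_t$ in probability as $J\to\infty$, and
Fatou's lemma applies.

(ii) Since $u_t$ and $R_t$ have bounded densities, the resampling in (i)
changes a basic variable by $O(k^{-9})$ in $L^1$. Take at most four centred
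basic variables, and divide them into an earlier and a later group separated
by $k$ periods. In the later group, resample all innovations up to the last
date of the earlier group. The groups become independent, so the covariance
of their original products is at most $C\chi(k)$, where
$\chi(k)=(1+k)^{-9}$.

The lag-$k$ autocovariance of $\xi_t$ is also at most $\E\xi_1^2$ in
absolute value. Summing the geometric mean of the two bounds over $k$ gives
the first part of \eqref{eq:moments}. For four ordered dates with gaps
$k_1,k_2,k_3$, dividing at the largest gap bounds the absolute mean of the
product by $C\chi(\max_jk_j)+C\chi(k_1)\chi(k_3)$. The sum over all dates is
at most $CT\sum_k(1+k)^2\chi(k)+CT^2$, which gives the second part.

(iii) Let $\xi=z_0\ind(0<u_0\leq q)$. Then $\E\xi=O(q^2)$ by
\eqref{eq:orth}, and $\E[\xi\psi(u_h)]=a_iq\,\zeta_{ih}+O(q^2)$ by
Assumption~\ref{ass:dep}(b). The display follows because
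$\ind(u_h\leq0)=\tau-\psi(u_h)$. Part (ii) with $d=0$ shows that
$\E[\xi\psi(u_h)]=O(|h|^{-9})$, and the choice $q=\epsilon_0|h|^{-9/2}/2$
bounds $\zeta_{ih}$.
\end{proof}

\subsection{Exchanging Adjacent Ranks}

Let $m=\lceil T^{1/7}\rceil$ and $K=\lceil T^{2/3}\rceil$. A period
$s\in\{1,\ldots,T\}$ is \emph{near} $t$ if $0<|s-t|\leq m$, and \emph{far}
from $t$ if $|s-t|>m$. Let $\Delta_t\leq2m$ be the number of periods $s$
near $t$ with $r_s<r_t$. Put $Y_t^j=z_t\ind(\Delta_t\geq j)$, and let
$Y_{[r]}^j$ be its value at the period whose rank is $r$.

\begin{lemma}[Exchange]\label{lem:swap}
Uniformly in $j$ and in $|r-T\tau|\leq2K$,
\[
 \norm{\E Y_{[r+1]}^j-\E Y_{[r]}^j}\leq Cm(\log T)^4/T.
\]
\end{lemma}

\begin{proof}
Choose a fixed interval $I=(-\epsilon_1,\epsilon_1)$, with
$\epsilon_1\leq\epsilon_0/2$, on which the density of $R_t$ is at least $c$.
By Assumption~\ref{ass:dep}(b), the conditional density of $R_t$ on $I$,
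given $x_t$ and the other observations, is bounded and Lipschitz. In
particular, any two residuals have a bounded joint density on $I^2$, and
almost surely there are no ties in $I$. Put $\delta=(\log T)^2/T$.

\emph{Step 1: gaps are short.} Let $G$ be the event that the residuals of
ranks $r-1$ and $r+2$ lie in $I$ and are at most $\delta$ apart. We claim
that $\Prb(G^c)\leq C/T$. Chebyshev's inequality for $N(\pm\epsilon_1/2)$
puts both residuals in $I$ with probability $1-O(T^{-1})$. Partition $I$
into $O(T)$ cells with lengths in $[\delta/5,\delta/4]$. If no cell is
empty, four consecutive residuals in $I$ span at most four cells. It thus
suffices to show that a given cell is empty with probability $O(T^{-2})$.

Cut the periods into consecutive blocks of length
$\ell=\lfloor\sqrt T\rfloor$ and keep every second complete block. For each
kept block separately, resample the innovations dated more than $\ell$
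periods before its start. The kept blocks become independent. By
Lemma~\ref{lem:couple}(i), none of their residuals moves by more than
$C\ell^{-9}=o(\delta)$, except with probability $CT\ell^{-9}$. By
Bonferroni's inequality, each block has a residual in the middle third of
the cell with probability at least
$c\ell\delta-C\ell^2\delta^2\geq c\ell\delta/2$. The cell is therefore empty
with probability at most $e^{-cT\delta}+CT\ell^{-9}=O(T^{-2})$.

\emph{Step 2: the two orders are almost equally likely.} Fix $s\neq t$. Let
$\mathcal G$ be the $\sigma$-field generated by $x_s$, $x_t$ and the other
$T-2$ observations, and let $Q_-\leq Q_+$ be the $(r-1)$th and $r$th
smallest of the other $T-2$ residuals. Up to a null set,
\[
 E_{st}:=G\cap\{r_s=r,\ r_t=r+1\}
 =\{Q_\pm\in I,\ Q_+-Q_-\leq\delta\}\cap\{Q_-<R_s<R_t<Q_+\}.
\]
The first event on the right belongs to $\mathcal G$. On it, consider the
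conditional density of $(R_s,R_t)$ given $\mathcal G$ on the square
$(Q_-,Q_+)^2$. It is the density of $R_s$ given $\mathcal G$, which is
bounded by the tower property, times the bounded Lipschitz density of $R_t$
given $\mathcal G$ and $R_s$. So it is bounded, and almost everywhere within
$C\delta$ of a function of its first argument alone. By symmetry, it is also
almost everywhere within $C\delta$ of a function of its second argument
alone. By Fubini's theorem, it is then almost everywhere within $C\delta$ of
a constant. The events $E_{st}$ and $E_{ts}$ correspond to the two triangles
into which the diagonal divides the square, so
\begin{equation}\label{eq:swap}
 \Prb(E_{st})\leq C\delta^2,\qquad
 |\Prb(E_{st}\mid\mathcal G)-\Prb(E_{ts}\mid\mathcal G)|\leq C\delta^3.
\end{equation}

\emph{Step 3: summation.} We have
\[
 (Y_{[r+1]}^j-Y_{[r]}^j)\ind(G)
 =\sum_{s\neq t}Y_t^j\{\ind(E_{st})-\ind(E_{ts})\}.
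\]
If $s$ is far from $t$, then on $E_{st}\cup E_{ts}$ the count $\Delta_t$ is
the number of periods near $t$ with residual at most $Q_-$. Hence $Y_t^j$
agrees there with a bounded $\mathcal G$-measurable variable, and the
summand has mean $O(\delta^3)$ by \eqref{eq:swap}. Each of the at most $2mT$
other summands has mean $O(\delta^2)$. Including $G^c$, the total is
$O(T^2\delta^3+mT\delta^2+T^{-1})=O\{m(\log T)^4/T\}$.
\end{proof}

\subsection{The Mean under Dependence}

\begin{lemma}[Mean]\label{lem:depmean}
$\E D_i(d)=T\Gamma_id+\Omega_{\psi,i}c_i/(2a_i^2)+\zeta_i+o(1)$.
\end{lemma}

\begin{proof}
As in Lemma~\ref{lem:mean}, we may replace $w_t$ by $\ind(r_t\leq k)$, where
$|k-T\tau|\leq1$. Since
$\ind(r_t\leq k)=\ind(r_t-\Delta_t\leq k)
-\sum_{j=1}^{2m}\ind(r_t=k+j,\ \Delta_t\geq j)$, the mean to be found is
\begin{equation}\label{eq:split}
 \sum_{t=1}^T\E[z_t\{\ind(r_t-\Delta_t\leq k)-\ind(u_t\leq0)\}]
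 -\sum_{j=1}^{2m}\E Y_{[k+j]}^j.
\end{equation}

\emph{Step 1: decoupling the first sum.} Let $Q_t$ be the $k$th smallest
residual among the periods far from $t$. Then $r_t-\Delta_t\leq k$ holds if
$R_t<Q_t$ and fails if $R_t>Q_t$. Recompute $(z_t,R_t)$ after resampling the
innovations up to $t-m$. Separately, recompute $Q_t$ after resampling those
dated $t-m+1,\ldots,t$. The resulting $(\widetilde z_t,\widetilde R_t)$ and
$\widetilde Q_t$ are independent and have the original marginal laws.

In the second operation, the far observations before $t$ do not change, and
Lemma~\ref{lem:couple}(i) applies at lag $h$ to the one at $t+h$. Thus none
of $z_t$, $R_t$ and $Q_t$ moves by more than $Cm^{-9}$, except with
probability $C\sum_{h\geq m}h^{-9}\leq Cm^{-8}$. Also
$\Prb(|\widetilde R_t-\widetilde Q_t|\leq Cm^{-9})=O(m^{-9})$, by
independence and the bounded density. The $t$th term of the first sum is
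therefore $\E\Psi(Q_t)+O(m^{-8})$, and $Tm^{-8}\to0$.

\emph{Step 2: the value of the first sum.} The count $N_t(q)$ of far
residuals up to $q$ is within $2m+1=o(\sqrt T)$ of $N(q)$. By
\eqref{eq:linear}, Lemma~\ref{lem:root} applies in dimension one to
$g(s)=T^{-1/2}\{N_t(s/\sqrt T)-k\}$ and gives $\sqrt TQ_t=U/a_i+o_p(1)$.
Hence $\sqrt T\pi(Q_t)=U+o_p(1)$ by \eqref{eq:first}, and \eqref{eq:cubic}
yields
\begin{equation}\label{eq:far}
 T\{\Psi(Q_t)-\Gamma_id\}-\frac{c_i}{2a_i^2}U^2=o_p(1).
\end{equation}
By \eqref{eq:first}, the left side has norm at most
$C\{1+T\pi(Q_t)^2+U^2\}$. For $y\geq1$, the event $\pm\sqrt T\pi(Q_t)>y$,
if it can occur, forces $|N(q)-\E N(q)|\geq y\sqrt T/2$ at a deterministic
$q$ with $\sqrt T\pi(q)=\pm y$. By \eqref{eq:moments}, its probability is at
most $Cy^{-4}$, and $\E U^4\leq C$. The left side of \eqref{eq:far} is thus
uniformly integrable, and its mean tends to zero. This holds uniformly in
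$t$, which may vary with $T$ in the argument. As
$\E U^2=\Omega_{\psi,i}+o(1)$ by Lemma~\ref{lem:couple}(ii), the first sum
in \eqref{eq:split} is $T\Gamma_id+\Omega_{\psi,i}c_i/(2a_i^2)+o(1)$.

\emph{Step 3: the second sum.} Replace each $\E Y_{[k+j]}^j$ by the average
of $\E Y_{[k+1]}^j,\ldots,\E Y_{[k+K]}^j$. By Lemma~\ref{lem:swap}, the
total error is $O\{m^2K(\log T)^4/T\}=o(1)$. Since
$\sum_jY_t^j=z_t\Delta_t$, we are left with
\[
 \frac1K\sum_{t=1}^T\E[z_t\Delta_t\ind(k<r_t\leq k+K)].
\]
Put $q=K/(a_iT)$, which is of order $T^{-1/3}$. The indicator differs from
$\ind(0<R_t\leq q)$ in at most $|N(0)-k|+|N(q)-k-K|$ periods, and this
number has mean $O(\sqrt T)$ by \eqref{eq:moments} and \eqref{eq:first}.
Passing on to $\ind(0<u_t\leq q)$ affects an expected
$O(T\norm d)=O(\sqrt T)$ further periods. The two changes cost
$O(m\sqrt T/K)=o(1)$.

Finally, $\Delta_t$ is the sum of $\ind(r_s<r_t)$ over $s$ near $t$. If
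$0<u_t\leq q$, then $\ind(r_s<r_t)=\ind(u_s\leq0)$ unless $|u_s|\leq2q$,
because $\norm d=o(q)$. By Assumption~\ref{ass:dep}(b),
$\Prb(0<u_t\leq q,\ |u_s|\leq2q)=O(q^2)$. Lemma~\ref{lem:couple}(iii) now
shows that the second sum in \eqref{eq:split} equals
\[
 \frac1K\sum_{0<|h|\leq m}(T-|h|)\{-a_iq\,\zeta_{ih}+O(q^2)\}+o(1)
 =-\zeta_i+O(mq)+o(1),
\]
and $mq\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dep}}

Repeat Appendix~\ref{app:main} with $B_n\dep$ in place of $B_n$ and
Lemma~\ref{lem:depmean} in place of Lemma~\ref{lem:mean}. The error in the
mean of $(nT)^{-1/2}\sum_iD_i(d)$ is $o(\sqrt{n/T})=o(1)$.
Lemma~\ref{lem:couple}(ii) supplies \eqref{eq:moments} and shows that
$\Gamma_n^{-1}Z$ has covariance $\Omega_n\dep+o(1)$. By
Assumptions~\ref{ass:nondeg} and~\ref{ass:dep}(c), the eigenvalues of
$\Omega_n\dep$ lie in $[c,C]$. This proves the expansion and the Gaussian
approximation.

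By stationarity, the expansion also holds in each half-panel, with the same
$\Gamma_n$ and $B_n\dep$. With the weights $T_1/T$ and $T_2/T$, the two
linear terms add up to that of the full panel, and the two biases add up to
$2B_n\dep/T$. Hence
$\sqrt{nT}(\widehat\beta_{\rm SPJ}-\beta_0)=\Gamma_n^{-1}Z+o_p(1)$, and
Step~2 of Appendix~\ref{app:main} applies once more. \qed

\begin{thebibliography}{99}

\bibitem[Arellano et~al.(2026)]{AHW}
Arellano, M., A. Higgins and M. Weidner (2026): ``Quantile Methods in Large
Panels with Fixed Effects,'' arXiv:2610.38665.

\bibitem[Chiang et~al.(2026)]{CGWW}
Chiang, H.~D., A.~F. Galvao, C.-M. Wei and W.~B. Wu (2026): ``Two-Way
Fixed-Effects Panel Quantile Regression,'' arXiv:2611.35144.

\bibitem[Chiang and Wu(2026)]{CW}
Chiang, H.~D. and W.~B. Wu (2026): ``Bias Correction and Inference for Panel
Quantile Regression,'' arXiv:2610.36443.

\bibitem[Dhaene and Jochmans(2015)]{DJ15}
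Dhaene, G. and K. Jochmans (2015): ``Split-Panel Jackknife Estimation of
Fixed-Effect Models,'' \emph{Review of Economic Studies}, 82, 991--1030.

\bibitem[Doukhan and Louhichi(1999)]{DL99}
Doukhan, P. and S. Louhichi (1999): ``A New Weak Dependence Condition and
Applications to Moment Inequalities,'' \emph{Stochastic Processes and their
Applications}, 84, 313--342.

\bibitem[Galvao et~al.(2020)]{GGV20}
Galvao, A.~F., J. Gu and S. Volgushev (2020): ``On the Unbiased Asymptotic
Normality of Quantile Regression with Fixed Effects,'' \emph{Journal of
Econometrics}, 218, 178--215.

\bibitem[Galvao and Kato(2016)]{GK16}
Galvao, A.~F. and K. Kato (2016): ``Smoothed Quantile Regression for Panel
Data,'' \emph{Journal of Econometrics}, 193, 92--112.

\bibitem[Ghosh(1971)]{Ghosh71}
Ghosh, J.~K. (1971): ``A New Proof of the Bahadur Representation of
Quantiles and an Application,'' \emph{Annals of Mathematical Statistics},
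42, 1957--1961.

\bibitem[Gutenbrunner and Jure\v{c}kov\'a(1992)]{GJ92}
Gutenbrunner, C. and J. Jure\v{c}kov\'a (1992): ``Regression Rank Scores and
Regression Quantiles,'' \emph{Annals of Statistics}, 20, 305--330.

\bibitem[Hahn and Newey(2004)]{HN04}
Hahn, J. and W. Newey (2004): ``Jackknife and Analytical Bias Reduction for
Nonlinear Panel Models,'' \emph{Econometrica}, 72, 1295--1319.

\bibitem[Hjort and Pollard(1993)]{HP93}
Hjort, N.~L. and D. Pollard (1993): ``Asymptotics for Minimisers of Convex
Processes,'' preprint, arXiv:1107.3806.

\bibitem[Jure\v{c}kov\'a(1971)]{Jureckova71}
Jure\v{c}kov\'a, J. (1971): ``Nonparametric Estimate of Regression
Coefficients,'' \emph{Annals of Mathematical Statistics}, 42, 1328--1338.

\bibitem[Kato et~al.(2012)]{KGM12}
Kato, K., A.~F. Galvao and G.~V. Montes-Rojas (2012): ``Asymptotics for
Panel Quantile Regression Models with Individual Effects,'' \emph{Journal of
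Econometrics}, 170, 76--91.

\bibitem[Koenker(2004)]{Koenker04}
Koenker, R. (2004): ``Quantile Regression for Longitudinal Data,''
\emph{Journal of Multivariate Analysis}, 91, 74--89.

\bibitem[Koenker and Bassett(1978)]{KB78}
Koenker, R. and G. Bassett (1978): ``Regression Quantiles,''
\emph{Econometrica}, 46, 33--50.

\bibitem[Neyman and Scott(1948)]{NS48}
Neyman, J. and E.~L. Scott (1948): ``Consistent Estimates Based on Partially
Consistent Observations,'' \emph{Econometrica}, 16, 1--32.

\bibitem[Ritov(1987)]{Ritov87}
Ritov, Y. (1987): ``Tightness of Monotone Random Fields,'' \emph{Journal of
the Royal Statistical Society, Series B}, 49, 331--333.

\bibitem[Wu(2005)]{Wu05}
Wu, W.~B. (2005): ``Nonlinear System Theory: Another Look at Dependence,''
\emph{Proceedings of the National Academy of Sciences}, 102, 14150--14154.

\end{thebibliography}

\end{document}
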